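# A reflection proof of the loss bound for on-line linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Vovk's "Competitive on-line statistics" states that the square loss of an explicit on-line algorithm exceeds the regularized loss of the best linear function by at most a log-determinant term. This paper proves the theorem, with the same algorithm, assumptions and constants, by averaging one integral with its mirror image. The proof needs neither the theory of mixability, on which the original argument rests, nor the rank-one updates of inverses and determinants behind the later ones. It also gives a high-probability bound for unbounded responses.

## 1 Introduction

### 1.1 Problem

A statistician who predicts a sequence of responses one at a time would like to do nearly as well as a colleague who fits a linear function after seeing all the data. Vovk ([15], Theorem 1) showed that she can, however the data are produced, as long as the responses are bounded. His procedure, the Aggregating Algorithm for Regression (AAR), is now also known as the Vovk–Azoury–Warmuth forecaster.

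The known proofs of this result have two stages. Some develop a general method of merging experts and then calculate that it specializes to the AAR. Others bound the excess loss by a sum of leverages and then, by a separate argument, bound that sum by a log-determinant. Our problem is **to pass from the formula for the prediction to the log-determinant bound in a single stage**.

### 1.2 Reflection

Exponentiate the statistician's regret against the linear function $\theta$ and integrate over $\theta$. The theorem says exactly that this integral never exceeds its initial value; this reformulation comes from [15].

Our contribution is the reason why the integral cannot grow. Reflect $\theta$ in the weight vector that the algorithm currently uses. After symmetrization, the integrands before and after a trial can be compared at every point, by means of

$$1\le\cosh z\le e^{z^2/2}. \tag{1}$$

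(For the upper bound, compare Taylor coefficients using $(2k)!\ge 2^k k!$.)

### 1.3 This paper

Section 2 states the theorem and an extension, and Section 3 proves them. The whole proof of the theorem is in Subsection 3.1. Section 4 compares it with earlier proofs and records what is borrowed, and Section 5 discusses its limitations.

## 2 Regression: results

### 2.1 Explicit algorithm

At trial $t=1,2,\dots$ Nature reveals a signal $x_t\in\mathbb R^n$, Statistician announces a prediction $\gamma_t\in\mathbb R$, and Nature reveals a response $y_t\in\mathbb R$. Vectors are columns, and a prime denotes transposition. For a parameter $a>0$, put

$$A_t=aI+\sum_{s=1}^t x_sx_s',\qquad b_t=\sum_{s=1}^t y_sx_s .$$

Every $A_t$ is symmetric and positive definite. The AAR predicts

$$\gamma_t=w_t\cdot x_t,\qquad\text{where } w_t=A_t^{-1}b_{t-1}.$$

The cumulative losses of the algorithm and of an *expert* $\theta\in\mathbb R^n$ are

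$$L_T(\mathrm{AAR})=\sum_{t=1}^T(y_t-\gamma_t)^2,\qquad L_T(\theta)=\sum_{t=1}^T(y_t-\theta\cdot x_t)^2 .$$

### 2.2 Upper bounds

**Theorem 1 (Vovk [15])** *Let $n\ge1$, $a>0$ and $Y>0$, and suppose that $|y_t|\le Y$ for all $t$. Then, for every $T$,*

$$L_T(\mathrm{AAR})\le\inf_\theta\left(L_T(\theta)+a\|\theta\|_2^2\right)+Y^2\ln\det\left(I+\frac1a\sum_{t=1}^Tx_tx_t'\right) \tag{2}$$

$$\le\inf_\theta\left(L_T(\theta)+a\|\theta\|_2^2\right)+Y^2\sum_{i=1}^n\ln\left(1+\frac1a\sum_{t=1}^Tx_{t,i}^2\right). \tag{3}$$

*When also $\|x_t\|_\infty\le X$ for all $t$,*

$$L_T(\mathrm{AAR})\le\inf_\theta\left(L_T(\theta)+a\|\theta\|_2^2\right)+nY^2\ln\left(1+\frac{TX^2}{a}\right). \tag{4}$$

The algorithm is not told $Y$ or $T$, and its predictions are not clipped.

### 2.3 Unbounded responses

Subsection 5.1 of [15] asks whether the bound on the responses can be relaxed. Our proof uses that bound only to estimate a hyperbolic cosine. If Nature is stochastic, it is enough for this estimate to hold on the average.

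**Theorem 2** *Let $a>0$, $Y>0$ and $0<\delta<1$. Suppose that, for every $t$, the conditional distribution $Q_t$ of $y_t$ given $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$ satisfies*

$$\int\cosh(\lambda y)\,Q_t(dy)\le e^{\lambda^2Y^2/2},\qquad\forall\lambda\in\mathbb R. \tag{5}$$

*Then, with probability at least $1-\delta$, inequality (2) holds simultaneously for all $T$ after $2Y^2\ln(1/\delta)$ is added to its right-hand side.*

For example, let $Q_t$ be Gaussian with variance $\sigma^2$ and mean $\mu_t\in[-B,B]$, where $\mu_t$ need not be linear in $x_t$. The integral in (5) is then $\cosh(\lambda\mu_t)e^{\lambda^2\sigma^2/2}$, so we may take $Y^2=B^2+\sigma^2$.

## 3 Regression: proofs

### 3.1 Upper bounds: Proof of Theorem 1

Dividing the responses by $Y$ divides the predictions by $Y$. Rescaling $\theta$ likewise, we may assume $Y=1$. Define the regret

$$R_t(\theta)=L_t(\mathrm{AAR})-L_t(\theta)-a\|\theta\|_2^2=-\theta'A_t\theta+2b_t'\theta+\text{const},$$

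where "const" stands for terms free of $\theta$. Completing the square and substituting $z=A_t^{1/2}(\theta-A_t^{-1}b_t)$ gives the Gaussian integral

$$Z_t:=\int_{\mathbb R^n}e^{R_t/2}\,d\theta=(2\pi)^{n/2}\,\frac{e^{\frac12\max_\theta R_t(\theta)}}{\sqrt{\det A_t}}. \tag{6}$$

Since $\max R_0=0$ and $A_0=aI$, inequality (2) is the statement $Z_T\le Z_0$.

Fix $t\ge1$ and define two functions of $\theta$:

$$u=(\theta-w_t)\cdot x_t,\qquad S=R_t-2y_tu=-(\theta-w_t)'A_t(\theta-w_t)+\text{const}.$$

The last equality holds because $b_t-y_tx_t=b_{t-1}=A_tw_t$. Expert $\theta$ predicts $\gamma_t+u$, so $R_t-R_{t-1}=(y_t-\gamma_t)^2-(y_t-\gamma_t-u)^2$. Hence

$$R_t=S+2y_tu,\qquad R_{t-1}=S+u^2+2\gamma_tu. \tag{7}$$

The reflection $\theta\mapsto2w_t-\theta$ preserves $S$ and Lebesgue measure, and it changes the sign of $u$. Averaging each integrand with its reflection, and using (1) with $|y_t|\le1$, we obtain

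$$Z_t=\int e^{S/2}\cosh(y_tu)\,d\theta\;\le\;\int e^{S/2}\,e^{u^2/2}\cosh(\gamma_tu)\,d\theta=Z_{t-1}. \tag{8}$$

This proves (2).

The other two bounds follow as usual. The determinant of a positive definite matrix is at most the product of its diagonal entries: after a symmetric rescaling to unit diagonal, the eigenvalues have mean $1$ and hence product at most $1$. Applying this (Hadamard's inequality) to $A_T/a$ gives (3), and $x_{t,i}^2\le X^2$ gives (4). ∎

**Remark 1** The same reflection explains the factor of 4 between the bounds for the AAR and for Ridge Regression. The latter uses the weights $w_t=A_{t-1}^{-1}b_{t-1}$, about which $R_{t-1}$ itself is symmetric. With $\gamma_t$, $R_t$, $Z_t$ and $u$ defined from these weights,

$$Z_t=\int e^{R_{t-1}/2}\,e^{-u^2/2}\cosh\bigl((y_t-\gamma_t)u\bigr)\,d\theta .$$

This is at most $Z_{t-1}$ when $|y_t-\gamma_t|\le1$. So Ridge Regression satisfies (2) whenever $Y$ bounds the *residuals*. If responses and predictions both lie in $[-Y,Y]$, we recover the known coefficient $4Y^2$ (cf [2], Theorem 4.6).

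### 3.2 Unbounded responses: Proof of Theorem 2

Again rescale to $Y=1$. The two equalities in (8) hold for every real $y_t$. By (7), the functions $u$ and $S=R_{t-1}-u^2-2\gamma_tu$ are determined before $y_t$ is drawn. Tonelli's theorem and (5) therefore give

$$\int Z_t\,Q_t(dy_t)\le\int e^{S/2}e^{u^2/2}\,d\theta\le Z_{t-1}.$$

Thus $(Z_t)$ is a nonnegative supermartingale with a constant initial value $Z_0>0$. Ville's inequality [14] states that such a process ever reaches $Z_0/\delta$ with probability at most $\delta$. Outside that event, (6) gives, for all $T$,

$$\max_\theta R_T(\theta)\le\ln\det(A_T/a)+2\ln(1/\delta),$$

as required. ∎

## 4 Review of literature

### 4.1 Proofs by aggregation

The integral $Z_t$, its monotonicity and its evaluation (6) are all present, in different notation, in Vovk [15]. There the monotonicity is assembled from four parts:

- ⋄ a curvature calculation showing that the square loss is mixable for two outcomes (Lemma 2);
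- ⋄ a convexity argument extending this to an interval of outcomes (Lemma 3);
- ⋄ the derivation of a substitution function (equation (18));
- ⋄ the evaluation of a ratio of Gaussian integrals, which identifies the resulting algorithm with the AAR (Subsection 4.1).

Equations (7) and (8) replace all four.

The argument closest in spirit to ours is defensive forecasting. Vovk [16] uses Hoeffding's inequality, whose symmetric case is the upper bound in (1), to show that exponentiated regret is a supermartingale. A minimax theorem then supplies a prediction that keeps a mixture of such processes from growing. That argument averages over the two possible outcomes. We average over two mirror-image experts, which verifies the explicit prediction directly for all outcomes in the interval. The idea that a mixability-type inequality need only be checked for Gaussian weights appears, for other losses, in van Erven and Koolen ([13], Lemma 10).

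### 4.2 Algebraic proofs

Azoury and Warmuth [2] and Forster [6] proved the theorem without aggregation; see also [3] (Theorem 11.8) and [7]. The shortest earlier proof we know is that of Orabona, Crammer and Cesa-Bianchi [8], completed by the standard log-determinant lemma.

For a fair comparison we strip it of its general framework. With $q_t=b_t'A_t^{-1}b_t$ and $h_t=x_t'A_t^{-1}x_t$, its steps are as follows.

1. Complete the square to identify the infimum in (2) with $\sum_ty_t^2-q_T$.
2. Expand $q_t=b_{t-1}'A_t^{-1}b_{t-1}+2y_t\gamma_t+y_t^2h_t$.
3. Compare consecutive inverses, by Fenchel duality or the Sherman–Morrison formula, to get $b_{t-1}'A_t^{-1}b_{t-1}\le q_{t-1}-\gamma_t^2$.
4. Telescope to bound the regret by $\sum_ty_t^2h_t$.
5. Compare consecutive determinants to get $\det A_{t-1}=(1-h_t)\det A_t$.
6. Apply $h\le-\ln(1-h)$ and telescope a second time.

Steps 5 and 6 form the "elliptical potential lemma", which remains the tool in current work (eg [10], Lemmas 7 and 8). Zhdanov and Vovk [17] prove an exact identity for Ridge Regression, which Qian, Rakhlin and Zhivotovskiy ([11], Appendix C) generalize when rederiving the known bounds. That identity is also expressed through leverages, so it needs Step 5 to reach a determinant.

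In our proof, (6) takes the place of Step 1, (7) that of Step 2, and (1) that of the scalar inequality in Step 6. The two matrix lemmas, Steps 3 and 5, are not needed. One monotone quantity replaces two telescoping sums, the leverages $h_t$ never appear, and (1) is the only inequality used to prove (2). We have not found this argument in the literature.

### 4.3 Self-normalized processes

Applying Ville's inequality to a Gaussian mixture is the method of mixtures of Robbins and Siegmund [12], developed in [5] and [1]. Combining symmetry with (1) is also familiar in that area [5], where the symmetry is an assumption about random data. In (8) the data are arbitrary and the symmetry belongs to the parameter space. Chen et al [4] discuss the links between self-normalized martingales and regret, and Ouhamma et al [9] prove high-probability bounds for the AAR in a linear model with sub-Gaussian noise. Theorem 2 belongs to this line of work and is included as an illustration of (8).

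## 5 Discussion

The proof suggests a recipe from which the AAR can be recovered:

1. Write down the regret as it would stand if the next response were $0$. This is the function $S$.
2. Predict with its centre of symmetry.

The unknown response then enters only through an odd function, so after reflection only its absolute value matters. The algorithm's own prediction enters only through $\cosh(\gamma_tu)\ge1$, which is why it never has to be bounded or clipped.

The method has two limitations. It depends on the symmetry of quadratic functions, so it does not replace the Aggregating Algorithm for general priors and losses. It also bypasses the intermediate bound $\sum_ty_t^2h_t$ of the algebraic proofs, which is not part of Theorem 1 but is sharper and is useful elsewhere.

## References

[1] Y Abbasi-Yadkori, D Pál, and C Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, 2011.

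[2] K S Azoury and M K Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43:211–246, 2001.

[3] N Cesa-Bianchi and G Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] F Chen, J Qian, A Rakhlin, and N Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

[5] V H de la Peña, T L Lai, and Q-M Shao. *Self-Normalized Processes*. Springer, 2009.

[6] J Forster. On relative loss bounds in generalized linear regression. In *Fundamentals of Computation Theory*, 1999.

[7] P Gaillard, S Gerchinovitz, M Huard, and G Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. In *Algorithmic Learning Theory*, 2019. arXiv:1805.11386.

[8] F Orabona, K Crammer, and N Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99:411–435, 2015. arXiv:1304.2994.

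[9] R Ouhamma, O-A Maillard, and V Perchet. Stochastic online linear regression: the forward algorithm to replace ridge. In *Advances in Neural Information Processing Systems*, 2021.

[10] C-F Pai and Y Zheng. Online nonstochastic prediction: logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.

[11] J Qian, A Rakhlin, and N Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

[12] H Robbins and D Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41:1410–1429, 1970.

[13] T van Erven and W M Koolen. MetaGrad: multiple learning rates in online learning. arXiv:1604.08740, 2016.

[14] J Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[15] V Vovk. Competitive on-line statistics. Technical Report CLRC-TR-00-03, Royal Holloway, University of London, 2000. Journal version: *International Statistical Review*, 69:213–248, 2001. Numbering here follows the report.

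[16] V Vovk. Defensive forecasting for optimal prediction with expert advice. arXiv:0708.1503, 2007.

[17] F Zhdanov and V Vovk. Competing with Gaussian linear experts. arXiv:0910.4683, 2009.
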